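\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\RR}{\mathbb R}
\newcommand{\bR}{\mathbf R}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Speed Limits of Edelstein's Phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edelstein's affine isometry has an unbounded orbit that keeps coming back to its starting point. How quickly can an orbit do both? Let $0<\alpha<1$ and $\beta>0$. We show that an orbit of a nonexpansive map on a metric space can, by every large time $N$, both reach distance $N^\alpha$ and return to within $N^{-\beta}$ of its start if and only if
\[
\sqrt{\beta}+\sqrt{\alpha/(1-\alpha)}\le 1.
\]
On the boundary of this region we find the exact second-order term in the return exponent, which has size $(\log\log N)^{-2}$. The extremal examples are obtained from Edelstein's isometry by changing only the angles.
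\end{abstract}

\section{Introduction.}

Throughout,
\[
\text{$(X,d)$ is a metric space and $T\colon X\to X$ is nonexpansive,}
\]
that is, $d(Ty,Tz)\le d(y,z)$ for all $y,z\in X$. We fix a starting point $x\in X$ and write
\[
a_n:=d(T^nx,x).
\]
If $X$ is a Hilbert space, then a theorem of Browder and Petryshyn \cite{BP} says that $T$ has a fixed point exactly when $(a_n)$ is bounded. Does an unbounded orbit have to leave for good, in the sense that $a_n\to\infty$?

In Euclidean spaces it does, by a result of Roehrig and Sine \cite{RS}. In $\ell^2$ it need not. In 1964, Edelstein \cite{Edel} built a fixed-point-free affine isometry $\bR$ out of plane rotations through the angles $2\pi/k!$, and he showed that $\bR^{n!}0\to0$. Bauschke, Gretchko, Moursi, and Saurette \cite{BGMS} tell the story of this example and make it quantitative. They prove that
\begin{equation}\label{e:source}
\|\bR^{n!}0\|=O(1/n)
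\quad\text{and}\quad
\|\bR^{s_n}0\|^2\ge 3(n-7)\quad(n\ge8),
\end{equation}
where the indices $s_n$ lie between $(n+1)!$ and $(n+2)!$ and are far smaller than Edelstein's own.

The phenomenon has been explored in several other directions. Das, Simmons, and Urba\'nski \cite[Section~11.1]{DSU} study the construction with general angles and centers, and Navas \cite{Navas} obtains recurrent fixed-point-free isometries from circle diffeomorphisms. De Cornulier, Tessera, and Valette prove that an unbounded orbit of a surjective affine isometry does tend to infinity if the powers of the linear part tend weakly to zero \cite{CTV2}. They also show that an orbit with $a_n=o(n)$ can outgrow any prescribed sublinear function \cite[Section~3.5]{CTV1}, but these fast orbits do not come back. We know of no earlier result that weighs the speed of escape against the speed of return.

The purpose of this note is to find out how far \eqref{e:source} can be improved when one is free to choose the map. We measure the two speeds by
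\[
M(t):=\max_{0\le n\le t}a_n
\quad\text{and}\quad
m(t):=\min_{1\le n\le t}a_n\qquad(t\ge1).
\]
In these terms, \eqref{e:source} provides logarithmic rates: $m(N)=O(\log\log N/\log N)$, and $M(N)^2$ is at least of order $\log N/\log\log N$. Polynomial rates turn out to be possible, but they compete with one another.

First, there is a barrier. If $\varliminf M(N)/\sqrt N>0$, then $a_n\to\infty$. The factorial indices $s_n$ can be brought down to any prescribed superlinear size while keeping a suborbit that tends to $0$, but they cannot be brought down to $O(n)$.

Below the barrier there is an exact tradeoff, and this is our main result. For $0<\alpha<1/2$, set
\begin{equation}\label{e:constants}
b:=1-\sqrt{\frac{\alpha}{1-\alpha}},\qquad
\beta_*:=b^2,\qquad
c_*:=\frac{b^2(1-b)}{4}\log^2\big(b(1-b)\big).
\end{equation}
Then, for $c\in\RR$, some orbit of some nonexpansive map satisfies
\[
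M(N)\ge N^\alpha
\quad\text{and}\quad
m(N)\le N^{-\beta_*-c/(\log\log N)^2}
\quad\text{for all large $N$}
\]
if and only if $c\le c_*$. For instance, $\alpha=1/5$ gives $\beta_*=1/4$ and $c_*=(\log2)^2/8$. The obstruction holds in every metric space, while the examples are affine isometries of $\ell^2$.

Two classical ideas guide the proof. Asking for a good return before \emph{every} time $N$, and then optimizing the spacing of the best returns, is familiar from uniform Diophantine approximation (see, e.g., \cite{BL}). And the factor $1/4$ in $c_*$ is the critical constant of Kneser's oscillation theorem, whose discrete form is known (see \cite{HL}, and \cite{LT} for logarithmic refinements). We prove the special cases that we use.

Here is the plan. Section~\ref{s:ineq} collects three inequalities for a general orbit, and Section~\ref{s:block} introduces our isometries. The barrier is the subject of Section~\ref{s:barrier}. We build the extremal orbit in Section~\ref{s:example} and prove its optimality in Section~\ref{s:optimal}. In Section~\ref{s:fixed}, we determine which return rates force boundedness; in particular, for fixed-point-free maps of a Hilbert space, the exponent $1$ in the first half of \eqref{e:source} can be raised to $3/2$ and no further. Section~\ref{s:PR} translates the results to a splitting algorithm, and Section~\ref{s:epilogue} is a short epilogue.

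\section{Three inequalities for an orbit.}\label{s:ineq}

Nonexpansiveness gives $d(T^nx,T^jx)\le a_{|n-j|}$, and hence $a_{n+q}\le a_n+a_q$. Dividing $n\le t$ by $q$ with remainder, as in the usual proof of Fekete's lemma, we get our first inequality:
\begin{equation}\label{e:fekete}
M(t)\le M(q)+t\,\frac{a_q}{q}
\qquad\text{for all integers $q\ge1$ and reals $t\ge1$.}
\end{equation}
So a close return slows the orbit down for a long time afterwards. In particular, an unbounded orbit has $a_q>0$ for every $q\ge1$.

Next, let $0<\alpha<1$, put $\gamma:=\alpha/(1-\alpha)$, and consider the condition
\begin{equation}\tag{$E_\alpha$}
\varliminf_{N\to\infty}\frac{M(N)}{N^\alpha}>0.
\end{equation}
If it holds, then there is $A>0$ with $M(t)\ge At^\alpha$ for all real $t\ge1$. The choice $t=qM(q)/a_q\ge1$ in \eqref{e:fekete} yields $A\,(qM(q)/a_q)^\alpha\le2M(q)$. With $B:=(A/2)^{1/(1-\alpha)}$, this becomes our second inequality:
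\begin{equation}\label{e:reserve}
(E_\alpha)\quad\Rightarrow\quad
M(q)\ge B\Big(\frac q{a_q}\Big)^{\gamma}\quad\text{for all $q\ge1$.}
\end{equation}
In words, the orbit can afford to slow down only if it has already been far away.

For the third inequality, let $q(N)$ be the smallest $n\in\{1,\dots,N\}$ with $a_n=m(N)$, and set
\[
\sigma(N):=\frac{m(N)}{q(N)}\le a_1.
\]
By \eqref{e:fekete}, $M(2N)\le M(N)+2N\sigma(N)$. We apply this to $N=1,2,4,\dots$ and use $M(1)=\sigma(1)$ to obtain
\begin{equation}\label{e:dyadic}
M(q)\le3\sum_{i\ge0:\ 2^i<q}2^i\sigma(2^i)\qquad\text{for all $q\ge2$.}
\end{equation}
This sum has at most $3\log q$ terms.

We add that $M$ does not merely record a few exceptional times. If $a_j=M(N)$ with $j\le N$, then $a_n+a_{|n-j|}\ge M(N)$ for $0\le n\le N$. As $n\mapsto|n-j|$ is at most two-to-one, at least a third of these $n$ satisfy $a_n\ge M(N)/2$.

\section{From rotations to block isometries.}\label{s:block}

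We identify the plane with $\mathbb C$ and regard the complex sequence space $\ell^2$ as a real Hilbert space. Given angles $\theta_j$ and centers $\xi_j>0$ with $\sum_j\xi_j^2\theta_j^2<\infty$, the formula
\[
(\bR z)_j:=\xi_j+e^{\ii\theta_j}(z_j-\xi_j)
\]
defines a surjective affine isometry of $\ell^2$. This is the construction of \cite{Edel,DSU,BGMS}. Since $(\bR^n0)_j=\xi_j(1-e^{\ii n\theta_j})$, we have
\begin{equation}\label{e:norm}
\|\bR^n0\|^2=4\sum_j\xi_j^2\sin^2(n\theta_j/2).
\end{equation}
For such maps, $a_n$, $M$, and $m$ always refer to the starting point $0$.

Edelstein took $\xi_j\equiv1$ and $\theta_j=2\pi/j!$. For his choice, \eqref{e:norm} gives $M(n!)^2\le4n+O(1)$, so polynomial rates require a change. We keep $\xi_j\equiv1$ and allow the angles to repeat. Choose powers of two $2\le p_1<p_2<\cdots$ and positive integers $r_1,r_2,\dots$ such that
\begin{equation}\label{e:speeds}
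v_k:=r_k/p_k\quad\text{satisfies}\quad v_{k+1}\le v_k/2,
\end{equation}
and use the angle $2\pi/p_k$ exactly $r_k^2$ times. Then $\sum_j\theta_j^2=4\pi^2\sum_kv_k^2<\infty$. We call the resulting map a \emph{block isometry}. It has no fixed point, because the only candidate is $(1,1,\dots)$. In the $k$th block, the orbit runs around a circle of radius $r_k$ with period $p_k$, and
\[
a_n^2=4\sum_{k}r_k^2\sin^2(\pi n/p_k).
\]

At time $p_k$, the first $k$ blocks are back at $0$. Hence
\begin{equation}\label{e:return}
a_{p_k}\le2\pi p_k\Big(\sum_{j>k}v_j^2\Big)^{1/2}
\le\frac{4\pi}{\sqrt3}\,p_kv_{k+1}\le8p_kv_{k+1}.
\end{equation}
Now let $N$ be an integer with $p_k\le N<p_{k+1}$. Then $M(N)\ge a_{p_k/2}\ge2r_k$. If $N\le p_{k+1}/2$, then $a_N\ge2r_{k+1}\sin(\pi N/p_{k+1})\ge4Nv_{k+1}$. Otherwise, $M(N)\ge2r_{k+1}\ge Nv_{k+1}$. In either case,
\begin{equation}\label{e:block}
M(N)\ge\max\{r_k,Nv_{k+1}\}
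\quad\text{and}\quad
m(N)\le8p_kv_{k+1}
\qquad(p_k\le N<p_{k+1}).
\end{equation}

These bounds explain why we ask for estimates at \emph{all} large times. Let $\alpha<1$ and $\beta>0$. Given a dyadic value $v_k$, we can first take $p_k$ so large that $r_k=p_kv_k\ge p_k^\alpha$, and then take $v_{k+1}$ so small that $8p_kv_{k+1}\le p_k^{-\beta}$. Along the subsequence $N=p_k$ there is thus no competition at all.

\section{A square-root barrier.}\label{s:barrier}

Suppose that an orbit satisfies $(E_\alpha)$, where $0<\alpha<1$. Because $1-1/\gamma=2-1/\alpha$, we may rewrite \eqref{e:reserve} as
\[
\frac{a_n}{n^{2-1/\alpha}}\ge\Big(\frac{Bn}{M(n)}\Big)^{1/\gamma}.
\]
If $\inf_qa_q/q=0$, then $M(n)/n\to0$ by \eqref{e:fekete}, so the left side tends to $\infty$. If $\inf_qa_q/q>0$, then it does so as well, since $2-1/\alpha<1$.

To see that nothing more can be said, let $\varphi$ be a positive, nondecreasing, unbounded function on the positive integers such that $\varphi(N)/N$ is nonincreasing and tends to $0$. We build a block isometry by induction, starting from $v_1=1/2$ and $p_0=1$. Given $v_k$, pick an integer $N_k$, let $r_k$ and $v_{k+1}$ be the integer powers of two with
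\[
\varphi(N_k)\le r_k<2\varphi(N_k),\qquad
\frac{\varphi(N_k)}{N_k}\le v_{k+1}<\frac{2\varphi(N_k)}{N_k},
\]
and set $p_k:=r_k/v_k$. Every sufficiently large $N_k$ makes $r_k\ge1$, $p_k>p_{k-1}$, and $v_{k+1}\le v_k/2$, as required. Moreover, $\varphi(N)\le r_k$ for $N\le N_k$, while $\varphi(N)\le Nv_{k+1}$ for $N\ge N_k$. So \eqref{e:return} and \eqref{e:block} give
\begin{equation}\label{e:phi}
M(N)\ge\varphi(N)\quad(N\ge p_1),
\qquad
a_{p_k}\le\frac{32}{v_k}\cdot\frac{\varphi(N_k)^2}{N_k}.
\end{equation}

Let $(\omega_n)$ be a sequence of positive integers tending to $\infty$. We use \eqref{e:phi} twice. First, take $\varphi(N)=N^\alpha$. Then $N_k^\alpha\le p_kv_k<2N_k^\alpha$, and so $a_{p_k}\le C_k\,p_k^{2-1/\alpha}$, where $C_k$ depends only on $\alpha$ and $v_k$. Since $v_k$ is chosen before $N_k$, we can take $N_k$ so large that $\omega_{p_k}\ge C_k$.

Second, take
\[
\varphi(N):=\sup_{n\ge1}\ \sqrt n\,\min\Big\{1,\frac N{n\omega_n}\Big\}.
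\]
The $n$th term is at most $\min\{\sqrt n,\sqrt{N/\omega_n}\}$, whence $\varphi(N)=o(\sqrt N)$. The function $\varphi$ inherits both monotonicity properties from the terms of the supremum, and $\varphi(n\omega_n)\ge\sqrt n$. Choosing $N_k$ large, we get $a_{p_k}\le1/k$ for all $k$, and $M(n\omega_n)\ge\sqrt n$ for all large $n$.

We have proved the following result.

\begin{theorem}\label{t:barrier}
Let $0<\alpha<1$, and let $(\omega_n)$ be positive integers tending to $\infty$.
\begin{enumerate}
\item[(i)] Every orbit of a nonexpansive map that satisfies $(E_\alpha)$ has $a_n/n^{2-1/\alpha}\to\infty$. In particular, $(E_{1/2})$ implies $a_n\to\infty$.
\item[(ii)] There is a block isometry with $M(N)\ge N^\alpha$ for all large $N$ and $\|\bR^n0\|\le\omega_nn^{2-1/\alpha}$ for infinitely many $n$.
\item[(iii)] There are a block isometry and indices $s_n\le n\omega_n$ such that $\bR^{p_k}0\to0$ and $\|\bR^{s_n}0\|^2\ge n$ for all large $n$.
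\end{enumerate}
\end{theorem}

Part (iii) replaces the factorial indices in \eqref{e:source} by nearly linear ones. Linear ones are impossible: if $s_n=O(n)$ and $\varliminf a_{s_n}^2/n>0$, then $(E_{1/2})$ holds, and by (i) there is not even a bounded suborbit.

\section{An orbit that escapes and returns quickly.}\label{s:example}

In this section and the next, $0<\alpha<1/2$, and $b,\beta_*,c_*$ are as in \eqref{e:constants}. Thus $0<b<1$ and $\gamma=(1-b)^2$. Setting $\lambda:=1/(b(1-b))\ge4$, we have
\begin{equation}\label{e:identities}
1-\beta_*-\gamma=\frac2\lambda,\qquad
\beta_*\gamma=\frac1{\lambda^2},\qquad
(\lambda+\gamma\lambda^2)\,c_*=\frac{\log^2\lambda}{4}.
\end{equation}
For $c>0$ and $t>1$, put
\[
h_c(t):=\beta_*t+\frac{ct}{\log^2t},
\quad\text{so that}\quad
e^{-h_c(\log N)}=N^{-\beta_*-c/(\log\log N)^2}.
\]
The function $h_c$ is increasing on $[e^2,\infty)$.

One expression governs both the example and the obstruction. For a sequence of numbers $t_k>1$, define
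\[
D_k(c):=(1-\gamma)t_k-t_{k-1}-h_c(t_k)-\gamma h_c(t_{k+1}).
\]
If we write $t_k=\lambda^ku_k$, then the first two identities in \eqref{e:identities} give
\begin{equation}\label{e:defect}
\frac{D_k(c)}{\lambda^{k-1}}
=(2u_k-u_{k-1}-u_{k+1})
-c\,\Big(\frac{\lambda u_k}{\log^2t_k}+\frac{\gamma\lambda^2u_{k+1}}{\log^2t_{k+1}}\Big).
\end{equation}

For the example, we take $u_k:=u(k)$ for $k\ge2$, where $u(s):=\sqrt{s\log s}$ is a standard comparison function of oscillation theory. Differentiation shows that
\[
-u''(s)=u(s)\Big(\frac1{4s^2}+\frac1{4s^2\log^2s}\Big)
\quad\text{and}\quad
u'''(s)=O\big(u(s)/s^3\big).
\]
By Taylor's theorem,
\[
2u_k-u_{k-1}-u_{k+1}=u_k\Big(\frac1{4k^2}+\frac1{4k^2\log^2k}+O(k^{-3})\Big).
\]
On the other hand, $u_{k+1}=u_k(1+O(1/k))$, and both $\log t_k$ and $\log t_{k+1}$ equal $k\log\lambda+O(\log k)$. By the third identity in \eqref{e:identities}, the term subtracted in \eqref{e:defect} is, for $c=c_*$,
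\[
u_k\Big(\frac1{4k^2}+O\big(k^{-3}\log k\big)\Big).
\]
The leading terms cancel, and what remains is
\[
D_k(c_*)\sim\frac{\lambda^{k-1}u_k}{4k^2\log^2k}\to\infty.
\]

We now turn these numbers into a block isometry. Set $y_k:=t_{k-1}+h_{c_*}(t_k)+\log16>0$. Then
\[
t_k-y_k-\gamma y_{k+1}=D_k(c_*)-(1+\gamma)\log16\to\infty.
\]
Also $t_{k+1}-t_k\to\infty$, and hence $y_{k+1}-y_k\to\infty$. So there is $k_0$ such that, for $k\ge k_0$,
\[
t_k-y_k-\gamma y_{k+1}\ge\log2,\qquad
t_{k+1}-t_k\ge\log2,\qquad
y_{k+1}-y_k\ge\log4.
\]
For $k\ge k_0$, let $p_k$ be the power of two in $(e^{t_k}/2,e^{t_k}]$, and let $r_k:=\lceil p_ke^{-y_k}\rceil$. The $p_k$ increase strictly. Since $p_ke^{-y_k}\ge e^{\gamma y_{k+1}}\ge1$, we have
\[
e^{-y_k}\le v_k\le2e^{-y_k}
\quad\text{and}\quad
r_k\ge e^{\gamma y_{k+1}}\ge v_{k+1}^{-\gamma}.
\]
In particular, \eqref{e:speeds} holds, and the blocks with $k\ge k_0$ define a block isometry.

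Let $p_k\le N<p_{k+1}$ with $k$ large. A maximum dominates a weighted geometric mean, so \eqref{e:block} gives
\[
M(N)\ge r_k^{1-\alpha}(Nv_{k+1})^\alpha\ge v_{k+1}^{-\alpha}(Nv_{k+1})^\alpha=N^\alpha.
\]
Since $\log N\le t_{k+1}$, it also gives
\[
m(N)\le16\,e^{t_k-y_{k+1}}=e^{-h_{c_*}(t_{k+1})}\le e^{-h_{c_*}(\log N)}.
\]
This establishes the first half of the main result.

\begin{theorem}\label{t:example}
Let $0<\alpha<1/2$, and define $\beta_*$ and $c_*$ by \eqref{e:constants}. There is a block isometry of $\ell^2$ such that, for all large $N$,
\[
\max_{1\le n\le N}\|\bR^n0\|\ge N^\alpha
\quad\text{and}\quad
\min_{1\le n\le N}\|\bR^n0\|\le N^{-\beta_*-c_*/(\log\log N)^2}.
\]
\end{theorem}

\section{Why no orbit does better.}\label{s:optimal}

We go back to an arbitrary nonexpansive map on a metric space. Suppose, for a contradiction, that an orbit satisfies $(E_\alpha)$ and that
\begin{equation}\label{e:toogood}
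m(N)=O\big(e^{-h_c(\log N)}\big)\quad\text{for some $c>c_*$.}
\end{equation}
A general orbit does not come with periods $p_k$, so our first task is to find substitutes for them.

Since $m(N)\to0$ while $a_n>0$ for all $n\ge1$, we have $q(N)\to\infty$. Fix $N_0$ such that $q(N)\ge2$ for $N>N_0$. For such $N$, the largest term in \eqref{e:dyadic} provides a positive integer $P(N)<q(N)\le N$ with
\[
M(q(N))\le9(\log N)\,P(N)\,\sigma(P(N)).
\]
For every $N\ge1$, put $y(N):=-\log\sigma(N)=\log q(N)-\log m(N)$. By \eqref{e:toogood},
\begin{equation}\label{e:first}
y(N)\ge\log P(N)+h_c(\log N)-O(1).
\end{equation}
By \eqref{e:reserve}, $M(q(N))\ge Be^{\gamma y(N)}$, and therefore
\begin{equation}\label{e:second}
\log P(N)\ge y(P(N))+\gamma y(N)-\log\log N-O(1).
\end{equation}
As $y\ge-\log a_1$ everywhere, these two estimates imply
\[
\log P(N)\ge\gamma\beta_*\log N-\log\log N-O(1)\to\infty.
\]

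Now declare $P(N)$ to be the parent of $N$ whenever $N>N_0$. This organizes the positive integers into finitely many trees, rooted at $1,\dots,N_0$. Each vertex has only finitely many children, because $P(N)\to\infty$. By K\H{o}nig's lemma, there is an infinite branch
\[
N_1<N_2<\cdots\qquad\text{with}\qquad P(N_{k+1})=N_k.
\]
We may assume that $N_1\ge3$. These are the substitutes we were looking for.

Set $t_k:=\log N_k$. Apply \eqref{e:second} at $N_{k+1}$, and then \eqref{e:first} at both $N_k$ and $N_{k+1}$. The outcome is
\[
t_k\ge t_{k-1}+h_c(t_k)+\gamma\big(t_k+h_c(t_{k+1})\big)-\log t_{k+1}-O(1),
\]
that is, $D_k(c)\ge-\log t_{k+1}-O(1)$. To remove the error term, fix $c'$ with $c_*<c'<c$. Since $t_k\to\infty$,
\begin{equation}\label{e:positive}
D_k(c')\ge D_k(c)+\gamma(c-c')\frac{t_{k+1}}{\log^2t_{k+1}}\ge0
\qquad\text{for all large $k$.}
\end{equation}

Write $t_k=\lambda^ku_k$ once more. By \eqref{e:defect} and \eqref{e:positive}, the sequence $(u_k)$ is concave from some index $k_0$ on. It stays positive forever, so it must be nondecreasing from there on. Concavity also gives $u_k=O(k)$ and
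\begin{equation}\label{e:increment}
0\le(k-k_0)(u_{k+1}-u_k)\le u_k\qquad(k\ge k_0).
\end{equation}
In particular, $\log t_k\sim k\log\lambda$. Choose $\kappa$ with $1/4<\kappa<c'/(4c_*)$. Combining \eqref{e:defect}, \eqref{e:positive}, the inequality $u_{k+1}\ge u_k$, and the third identity in \eqref{e:identities}, we find that
\begin{equation}\label{e:kneser}
2u_k-u_{k-1}-u_{k+1}\ge\frac{\kappa}{k^2}\,u_k
\qquad\text{for all large $k$.}
\end{equation}

The discrete Kneser theorem forbids this, and the usual Riccati substitution shows why. Put $\rho_k:=u_{k+1}/u_k-1$ and $w_k:=k\rho_k$. By \eqref{e:increment}, the sequence $(w_k)$ is bounded. Dividing \eqref{e:kneser} by $u_k$ gives
\[
\rho_k\le\frac{\rho_{k-1}}{1+\rho_{k-1}}-\frac\kappa{k^2}
=\rho_{k-1}-\rho_{k-1}^2-\frac\kappa{k^2}+O(k^{-3}).
\]
We multiply by $k$ and use $w-w^2\le1/4$ to get
\[
w_k-w_{k-1}\le\frac{w_{k-1}-w_{k-1}^2-\kappa}{k}+O(k^{-2})
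\le-\frac{\kappa-1/4}{k}+O(k^{-2}).
\]
The harmonic series diverges, so $w_k\to-\infty$. This contradiction proves the second half of the main result.

\begin{theorem}\label{t:optimal}
Let $0<\alpha<1/2$, define $\beta_*$ and $c_*$ by \eqref{e:constants}, and let $c>c_*$. If an orbit of a nonexpansive map on a metric space satisfies $\varliminf M(N)/N^\alpha>0$, then
\[
\varlimsup_{N\to\infty}\ m(N)\,N^{\beta_*+c/(\log\log N)^2}=\infty.
\]
\end{theorem}

For $\alpha\ge1/2$, Theorem~\ref{t:barrier}(i) shows that $(E_\alpha)$ keeps $m(N)$ bounded away from $0$. Dropping the second-order terms in Theorems~\ref{t:example} and~\ref{t:optimal}, we thus obtain the whole region of possible exponents.

\begin{corollary}\label{c:region}
For $0<\alpha<1$ and $\beta>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some orbit of a nonexpansive map on a metric space satisfies $(E_\alpha)$ and $m(N)=O(N^{-\beta})$.
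\item[(ii)] Some block isometry satisfies $M(N)\ge N^\alpha$ and $m(N)\le N^{-\beta}$ for all large $N$.
\item[(iii)] $\sqrt\beta+\sqrt{\alpha/(1-\alpha)}\le1$.
\end{enumerate}
\end{corollary}

\section{Returns that force a bounded orbit.}\label{s:fixed}

The boundary curve in Corollary~\ref{c:region} joins $(\alpha,\beta)=(1/2,0)$ to $(0,1)$. Theorem~\ref{t:barrier} describes the first endpoint. At the second, we ask only that the orbit be unbounded.

Suppose that an unbounded orbit has $m(N)\le C/N$ for all $N\ge1$. Sort the integers $i\ge0$ into the sets $I_q:=\{i:q(2^i)=q\}$. For $i\in I_q$ we have $0<2^ia_q\le C$, so $I_q$ is finite and
\[
\sum_{i\in I_q}2^i\sigma(2^i)=\frac1q\sum_{i\in I_q}2^ia_q\le\frac{2C}q.
\]
If $i$ is the least element of $I_q$, then $q>2^{i-1}$; otherwise $i\ge1$ and $q(2^{i-1})=q$. Different sets have different least elements, and hence
\[
\sum_{i\ge0}2^i\sigma(2^i)\le2C\sum_{i\ge0}2^{1-i}=8C.
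\]
But then \eqref{e:dyadic} bounds $M$ by $24C$, which is absurd.

Conversely, let $\psi$ be positive and nonincreasing, with $N\psi(N)$ unbounded. Then $N\psi(N)$ is also unbounded along the powers of two. Take $r_k\equiv1$ and $p_1=2$, and choose powers of two $p_{k+1}>p_k$ with $p_{k+1}\psi(p_{k+1})\ge8p_k$. For $p_k\le N<p_{k+1}$, \eqref{e:block} gives $m(N)\le8p_k/p_{k+1}\le\psi(p_{k+1})\le\psi(N)$. So $1/N$ is the exact threshold:

\begin{theorem}\label{t:dirichlet}
Let $\psi$ be a positive nonincreasing function on the positive integers. There is an unbounded orbit of a nonexpansive map with $m(N)\le\psi(N)$ for all large $N$ if and only if $N\psi(N)$ is unbounded. In that case, the map can be taken to be a block isometry.
\end{theorem}

What if we insist on Edelstein's return times $n!$? Here the geometry of the space matters. Let $X$ be a Hilbert space, write $x_i:=T^ix$, and suppose that
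\[
S:=\sum_{n\ge1}n(n+2)\,a_{n!}^2<\infty.
\]
Then $x_{n!}\to x$. For fixed $l$, the sequence $\|x_{i+l}-x_i\|$ is nonincreasing in $i$, and along $i=n!$ it converges to its initial value $a_l$. Hence $\|x_{i+l}-x_i\|=a_l$ for all $i$ and $l$. (This rigidity of recurrent orbits goes back to \cite{Edel}.)

Let $\mu_N$ be the mean of $x_0,\dots,x_{N-1}$, and consider the variance
\[
W(N):=\frac1N\sum_{i<N}\|x_i-\mu_N\|^2=\frac1{2N^2}\sum_{i,j<N}\|x_i-x_j\|^2.
\]
Cut the first $pq$ points into $p$ consecutive groups of length $q$. Each group has variance $W(q)$, and the means of the $i$th and $j$th groups are at most $|i-j|a_q$ apart. The total variance is the variance within the groups plus the variance of their means, so
\[
W(pq)\le W(q)+\frac{a_q^2}{2p^2}\sum_{i,j<p}(i-j)^2=W(q)+\frac{p^2-1}{12}\,a_q^2.
\]
Taking $q=n!$ and $p=n+1$, and starting from $W(1)=0$, we get $W(n!)\le S/12$ for all $n$. Finally, for $N=n!>l$,
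\[
(N-l)\,a_l^2\le2\sum_{i<N-l}\big(\|x_{i+l}-\mu_N\|^2+\|x_i-\mu_N\|^2\big)\le4NW(N).
\]
Letting $n\to\infty$ yields $a_l^2\le S/3$. The orbit is bounded, and $T$ has a fixed point by the Browder--Petryshyn theorem.

In the other direction, let $(\varepsilon_n)$ be positive and nonincreasing with $\sum n^2\varepsilon_n^2=\infty$. Use Edelstein's angles $\theta_k=2\pi/k!$ with the centers $\xi_1:=1$ and $\xi_k:=k\varepsilon_{k-1}/8$ for $k\ge2$. The resulting isometry has no fixed point, since $(\xi_k)_{k\ge2}\notin\ell^2$. By \eqref{e:norm},
\[
\|\bR^{n!}0\|^2\le4\pi^2\sum_{k>n}\xi_k^2\Big(\frac{n!}{k!}\Big)^2
=\frac{\pi^2}{16}\sum_{j\ge n}\varepsilon_j^2\Big(\frac{n!}{j!}\Big)^2
\le\frac{\pi^2}{12}\,\varepsilon_n^2\le\varepsilon_n^2.
\]
Together, the two arguments give the following criterion.

\begin{theorem}\label{t:factorial}
Let $(\varepsilon_n)$ be positive and nonincreasing. There are a fixed-point-free nonexpansive self-map $T$ of a Hilbert space and a point $x$ with $\|T^{n!}x-x\|\le\varepsilon_n$ for all $n$ if and only if
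\[
\sum_{n\ge1}n^2\varepsilon_n^2=\infty.
\]
\end{theorem}

Thus $O(n^{-3/2})$ is the best power law at the times $n!$. It is achieved with centers of order $1/\sqrt k$, a choice that is already mentioned in \cite[Section~3]{BGMS}. The Hilbert space assumption cannot be dropped. On complex $\ell^1$, Edelstein's angles and the centers $\xi_k=1/k$ give a fixed-point-free isometry with $\|\bR^{n!}0\|_1\le2\pi\sum_{k>n}n!/(k\cdot k!)=O(n^{-2})$.

\section{Optimization and the Peaceman--Rachford algorithm.}\label{s:PR}

Let $U$ and $V$ be nonempty closed convex subsets of a Hilbert space, with projections $P_U$ and $P_V$. The Peaceman--Rachford operator
\[
(2P_V-\Id)(2P_U-\Id)
\]
is nonexpansive, and it has a fixed point if and only if $U\cap V\ne\varnothing$ (see, e.g., \cite{BC}). Its average with the identity is the Douglas--Rachford operator.

It is shown in \cite[Section~7]{BGMS} that Edelstein's isometry arises in this way, and the same computation applies to any block isometry. Take
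\[
U:=\{z\in\ell^2:z_j\in\RR\text{ for all }j\},\qquad
V:=\{z\in\ell^2:z_j\in1+\RR e^{\ii\theta_j/2}\text{ for all }j\}.
\]
These are closed affine subspaces. The set $V$ is nonempty because its $j$th line is at distance $\sin(\theta_j/2)$ from the origin, and these distances are square summable. The two sets are disjoint because $(1,1,\dots)\notin\ell^2$. In the $j$th coordinate, the two reflections are $z\mapsto\bar z$ and $z\mapsto1+e^{\ii\theta_j}(\bar z-1)$, so their composition is $\bR$.

Consequently, Theorems~\ref{t:barrier}, \ref{t:optimal}, and~\ref{t:dirichlet} are already sharp for the Peaceman--Rachford iteration on two disjoint closed affine subspaces. For example, the estimate $m(N)=O(1/N)$ guarantees that a two-set convex feasibility problem has a solution, whereas no bound $m(N)=O(\psi(N))$ with $\psi$ positive and nonincreasing and $N\psi(N)$ unbounded does.

\section{Epilogue.}\label{s:epilogue}

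Apart from Theorem~\ref{t:factorial}, our obstructions used only the inequality $a_{n+q}\le a_n+a_q$. One might have expected nonlinear maps, or spaces less symmetric than $\ell^2$, to do better than a product of plane rotations. For the tradeoff between escape and return they do not, even in the second-order term.

One question remains. The calculation in Section~\ref{s:example} leaves a little room at $c=c_*$, and Kneser's theorem has a whole hierarchy of logarithmic refinements \cite{LT}. Does the optimal return exponent have a corresponding expansion in higher iterated logarithms?

\end{document}
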